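# Tail-averaged temporal difference learning: A short proof of the finite time bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patil, Prashanth, Nagaraj and Precup showed that tail-averaged temporal difference (TD) learning, run with a universal constant step-size, has mean square error $O(1/t)$ and forgets its initial point exponentially fast. We give a half-page proof of this theorem. When the noise terms in the average are grouped by their age, the terms within each group are orthogonal, and the bound follows from Pythagoras' theorem and a geometric series. The proof needs no error bound for individual iterates and no estimate of their correlations. It gives smaller constants than the original, on a wider range of step-sizes. The same argument covers regularised TD and yields a high-probability bound without projection.

## 1 Introduction

TD learning [11] estimates the value function of a policy from sampled transitions. With linear function approximation, its speed is governed by the smallest eigenvalue $\mu'$ of the feature covariance matrix. This eigenvalue is rarely known, so one wants guarantees for a *universal* step-size, chosen without it.

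The main theorem of Patil et al. [9, Theorem 1] is such a guarantee. Let $\beta$ be the discount factor, $\Phi_{\max}$ a bound on the features, $\theta^\star$ the TD fixed point, and $\sigma^2$ a bound on the variance of the update direction at $\theta^\star$. Discard the first $k$ iterates and let $\theta_{k+1,N}$ be the mean of the next $N$. For i.i.d. samples and any step-size $\gamma\le\frac{1-\beta}{(1+\beta)^2\Phi_{\max}^2}$, the theorem states that

$$
\mathbb E|\theta_{k+1,N}-\theta^\star|^2\le
\frac{10\,e^{-k\gamma(1-\beta)\mu'}}{\gamma^2(1-\beta)^2\mu'^2N^2}\,\mathbb E|\theta_0-\theta^\star|^2
+\frac{10\,\sigma^2}{(1-\beta)^2\mu'^2N}. \tag{1}
$$

The contribution of this paper is a simpler proof of (1). Like the earlier proofs, it starts from the fact that a TD step contracts in mean square. Those proofs then bound the error of each iterate, and use a second argument to handle the dependence between iterates. We replace both stages by a change in the order of summation (see Table 1). The complete proof occupies Sections 6.1 and 6.2 and cites no other result.

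**Table 1.** Routes from the one-step contraction to a bound on the averaged iterate.

| Reference | Method | Bound on single iterates | Further estimates |
|---|---|---|---|
| Lakshminarayanan and Szepesvári [4]; Patil et al. [9] | Expand the square | Needed | Correlations between all pairs of iterates |
| Samsonov et al. [10] | Sum by parts | Needed | Boundary terms, and a martingale whose increments depend on the iterates |
| **This paper** | Group the noise by lag | Not needed | None |

**Related work.** The closest analyses are those in Table 1. The proof in [9] uses four lemmas for the contraction, three for a single iterate, and one for the correlations. The method of [10] also gives higher moments, with a more refined leading term than (1). Kobeissi and Berthier [3] obtain a rate free of $\mu'$ for the error in the value function, by a considerably longer argument. Mitra [8] and Lee and Orabona [5] treat unprojected TD under Markov sampling, which we do not consider.

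The ingredients of our proof have precedents. Unrolling the recursion is standard, as is the orthogonality of the noise terms within a single iterate [9]. Our step-size range is essentially that of [4], and a larger one appears in [3], so we claim no novelty for Lemma 1. Splitting a dependent sum into one martingale per lag is a classical device of McLeish [7] and Wu [12], and Li et al. [6] apply Wu's dependence measures to stochastic gradient descent. The classical device builds its martingales from conditional expectations given the past. Our observation is that TD needs no such construction, because the terms of the unrolled recursion are already orthogonal at each lag. We have not seen this used to prove (1).

Section 2 fixes the notation, and Sections 3 and 4 state the bounds. Section 5 explains the idea, Section 6 contains the proofs, and Section 7 concludes.

## 2 TD with linear function approximation

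Fix a policy in a finite Markov decision process with discount factor $\beta\in[0,1)$. The value of a state $s$ is approximated by $\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$ is a feature vector. Sample $t$ consists of a state $s_t$, a reward $r_t$ and a next state $s_t'$. Writing $\phi_t=\phi(s_t)$ and $\phi_t'=\phi(s_t')$, the TD update with step-size $\gamma>0$ is

$$
\theta_t=\theta_{t-1}+\gamma f_t(\theta_{t-1}),\qquad
f_t(\theta)=\big(r_t+\beta\,\theta^\top\phi_t'-\theta^\top\phi_t\big)\phi_t. \tag{2}
$$

With $s_t$ drawn from the stationary distribution, define

$$
a_t=\phi_t(\phi_t-\beta\phi_t')^\top,\qquad A=\mathbb E[a_t],\qquad b=\mathbb E[r_t\phi_t],\qquad B=\mathbb E[\phi_t\phi_t^\top].
$$

The TD fixed point $\theta^\star$ solves $A\theta^\star=b$, which says that $\mathbb E f_t(\theta^\star)=0$.

We write $|x|$ for the Euclidean norm. For a random vector $X$, we write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\|X\|=\|X\|_2$.

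## 3 Tail-averaged TD

### 3.1 Basic algorithm

Given $k\ge0$ and $N\ge1$, the algorithm performs $k+N$ updates (2), without projection, and returns the tail average (cf. [2])

$$
\theta_{k+1,N}=\frac1N\sum_{i=k+1}^{k+N}\theta_i .
$$

### 3.2 Finite time bounds

We work under the assumptions of [9].

**Assumption 1.** The policy induces an irreducible Markov chain. Its stationary distribution is denoted by $\rho$.

**Assumption 2.** The samples are i.i.d. and independent of $\theta_0$. In each, $s_t\sim\rho$, and $(r_t,s_t')$ results from following the policy for one step.

**Assumption 3.** The features satisfy $|\phi(s)|\le\Phi_{\max}$.

**Assumption 4.** The rewards satisfy $|r_t|\le R_{\max}$.

**Assumption 5.** The matrix with rows $\phi(s)^\top$ has rank $d$.

Assumptions 1 and 5 make the smallest eigenvalue $\mu'$ of $B$ positive. By stationarity, $\phi_t$ and $\phi_t'$ have the same law. Cauchy–Schwarz then gives $x^\top Ax\ge(1-\beta)x^\top Bx$, so $\theta^\star$ exists and is unique.

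**Theorem 1 (Bound in expectation).** *Let Assumptions 1–5 hold, and let $\gamma\le1/\Phi_{\max}^2$. Put $\nu=(1-\beta^2)\mu'$, and let $\sigma^2\ge\mathbb E|f_t(\theta^\star)|^2$. Then*

$$
\mathbb E|\theta_{k+1,N}-\theta^\star|^2\le
\frac{8\,e^{-k\gamma\nu}}{\gamma^2\nu^2N^2}\,\mathbb E|\theta_0-\theta^\star|^2+\frac{8\,\sigma^2}{\nu^2N}. \tag{3}
$$

*One may always take $\sigma=\sigma_{\max}:=\Phi_{\max}\big(R_{\max}+(1+\beta)\Phi_{\max}|\theta^\star|\big)$, which bounds $|f_t(\theta^\star)|$.*

*Proof.* See Sections 6.1 and 6.2. ∎

**Remark 1.** Theorem 1 implies (1) for every $k$ and $N$, because $\nu\ge(1-\beta)\mu'$ and $\frac{1-\beta}{(1+\beta)^2}\le1$.

**Remark 2.** The proof in [9] uses $\sigma^2$ as we do, as an upper bound on $\mathbb E|f_t(\theta^\star)|^2$. The value printed there is $\sigma_0^2=R_{\max}+(1+\beta)\Phi_{\max}^2|\theta^\star|^2$, which needs a normalisation. Indeed, take one state, $\phi=1$, $\beta=0$, $\gamma=1$, $\theta_0=0$, and two equally likely actions with rewards $\pm R_{\max}$. Then $\theta^\star=0$ and $\theta_t=r_t$. The mean square error is $R_{\max}^2/N$, which exceeds $10\sigma_0^2/N$ once $R_{\max}>10$.

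Under the usual normalisation $R_{\max},\Phi_{\max}\le1$, Theorem 1 gives (1) with the printed value too. Put $y=r_t+\beta\phi_t'^\top\theta^\star$ and $w=\phi_t^\top\theta^\star$. Since $\mathbb E[(y-w)w]=\mathbb E[f_t(\theta^\star)]^\top\theta^\star=0$, we have

$$
\mathbb E|f_t(\theta^\star)|^2\le\mathbb E(y-w)^2\le\mathbb Ey^2\le(1+\beta)\big(R_{\max}^2+\beta\Phi_{\max}^2|\theta^\star|^2\big)\le(1+\beta)\sigma_0^2 .
$$

The extra factor $1+\beta$ is absorbed by $\nu^2=(1+\beta)^2(1-\beta)^2\mu'^2$.

Running the same proof in $L^p$ gives a tail bound.

**Theorem 2 (High-probability bound).** *Let Assumptions 1–5 hold, with $\theta_0$ deterministic. Given $\delta\in(0,1)$, put $p=\max\{2,\log(1/\delta)\}$, and let $\gamma\le\frac{1-\beta^2}{2p\,\Phi_{\max}^2}$. Then, with probability at least $1-\delta$,*

$$
|\theta_{k+1,N}-\theta^\star|\le\frac{11\,e^{-k\gamma\nu/4}}{\gamma\nu N}\,|\theta_0-\theta^\star|+\frac{11\,\sigma_{\max}\sqrt p}{\nu\sqrt N}.
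$$

*Proof.* See Section 6.3. ∎

**Remark 3.** Projection-free bounds of this kind, with a step-size depending on $\delta$, are due to Samsonov et al. [10]. They differ from [9, Theorem 2], which claims an $O(N^{-1/2})$ error for iterates projected onto a ball, with a step-size independent of $\delta$.

That claim does not hold as stated, because projection can bias the average. In the example of Remark 2, change the rewards to $0$ and $1$, so that $A=1$ and $\theta^\star=b=1/2$. The hypotheses of [9] allow any radius above $1/2$. With radius $3/4$, the projected iterate is $\frac34r_t$, and its tail average converges almost surely to $3/8\ne\theta^\star$. The bound (1) involves no projection and is unaffected.

## 4 Regularised TD learning

For $\lambda>0$, the regularised algorithm of [9] and its fixed point are

$$
\hat\theta_t=(1-\gamma\lambda)\hat\theta_{t-1}+\gamma f_t(\hat\theta_{t-1}),\qquad
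\theta^\star_{\rm reg}=(A+\lambda I)^{-1}b .
$$

Let $\hat\theta_{k+1,N}$ be the tail average of these iterates. Put $\mu=\min_{|x|=1}x^\top Ax\ge0$, which is the sense in which the proofs in [9] use the minimum eigenvalue of $A$.

**Theorem 3 (Bound in expectation).** *Let Assumptions 1–4 hold, let $\gamma\le\lambda/\big(\lambda+(1+\beta)\Phi_{\max}^2\big)^2$, and let $\sigma^2\ge\mathbb E|f_t(\theta^\star_{\rm reg})|^2$. Then*

$$
\mathbb E|\hat\theta_{k+1,N}-\theta^\star_{\rm reg}|^2\le
\frac{8\,e^{-k\gamma(2\mu+\lambda)}}{\gamma^2(2\mu+\lambda)^2N^2}\,\mathbb E|\hat\theta_0-\theta^\star_{\rm reg}|^2+\frac{8\,\sigma^2}{(2\mu+\lambda)^2N}.
$$

*Proof.* See Section 6.4. ∎

**Remark 4.** With $\sigma^2$ read as a bound on the noise, this contains [9, Theorem 3]. That result has the same step-size range, with $10$ in place of $8$ and $\mu+\lambda$ in place of $2\mu+\lambda$.

## 5 Proof ideas

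Each update multiplies the current error by a random matrix $M_t$ and adds a centred noise vector $\gamma\xi_t$. List the noise carried by each iterate in a row, newest first:

$$
\begin{array}{c|cccc}
 &\text{lag }0&\text{lag }1&\text{lag }2&\cdots\\ \hline
\theta_i&\xi_i&M_i\xi_{i-1}&M_iM_{i-1}\xi_{i-2}&\cdots\\
\theta_{i+1}&\xi_{i+1}&M_{i+1}\xi_i&M_{i+1}M_i\xi_{i-1}&\cdots\\
\theta_{i+2}&\xi_{i+2}&M_{i+2}\xi_{i+1}&M_{i+2}M_{i+1}\xi_i&\cdots
\end{array}
$$

The proof in [9] sums each row first, and must then control the correlations between rows. We sum each column first. The $N$ entries of a column are orthogonal, which gives the factor $\sqrt N$. The columns shrink geometrically, so the triangle inequality suffices to add them.

## 6 Convergence analysis

### 6.1 Preliminaries

Put $z_t=\theta_t-\theta^\star$, $M_t=I-\gamma a_t$ and $\xi_t=f_t(\theta^\star)$. Then (2) reads

$$
z_t=M_tz_{t-1}+\gamma\xi_t, \tag{4}
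$$

where $(M_t,\xi_t)$ depends only on sample $t$, $\mathbb E\xi_t=0$, and $\|\xi_t\|\le\sigma$.

**Lemma 1.** *If $\gamma\Phi_{\max}^2\le1$, then $\mathbb E|M_tx|^2\le(1-\gamma\nu)|x|^2$ for all $x\in\mathbb R^d$.*

*Proof.* Let $u=x^\top\phi_t$ and $v=x^\top\phi_t'$, so that $M_tx=x-\gamma(u-\beta v)\phi_t$. Since $\gamma|\phi_t|^2\le1$,

$$
|M_tx|^2\le|x|^2-2\gamma u(u-\beta v)+\gamma(u-\beta v)^2=|x|^2-\gamma(u^2-\beta^2v^2). \tag{5}
$$

Take expectations and use $\mathbb Ev^2=\mathbb Eu^2=x^\top Bx\ge\mu'|x|^2$. ∎

### 6.2 Expectation bound for tail-averaged TD (Proof of Theorem 1)

Let $q=1-\gamma\nu/2$, so that $0\le1-\gamma\nu\le q^2$. Conditioning on $X$ in Lemma 1 gives

$$
\|M_tX\|\le q\|X\|\quad\text{whenever $X$ is independent of sample $t$.} \tag{6}
$$

Unrolling (4), we obtain

$$
z_i=M_i\cdots M_1z_0+\gamma\sum_{\ell\ge0}Y_{i,\ell},\qquad
Y_{i,\ell}=M_i\cdots M_{i-\ell+1}\,\xi_{i-\ell},
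$$

with the conventions $Y_{i,0}=\xi_i$ and $Y_{i,\ell}=0$ for $\ell\ge i$. Repeated use of (6) gives $\|M_i\cdots M_1z_0\|\le q^i\|z_0\|$ and $\|Y_{i,\ell}\|\le q^\ell\sigma$.

Let $\ell<i<j$. Sample $i-\ell$ does not enter $Y_{j,\ell}$, and it enters $Y_{i,\ell}$ only through the centred factor $\xi_{i-\ell}$. Integrating over this sample first shows that $\mathbb E[Y_{j,\ell}^\top Y_{i,\ell}]=0$. By Pythagoras' theorem,

$$
\Big\|\sum_{i=k+1}^{k+N}Y_{i,\ell}\Big\|\le q^\ell\sigma\sqrt N\qquad\text{for every }\ell\ge0. \tag{7}
$$

The triangle inequality now yields

$$
\Big\|\sum_{i=k+1}^{k+N}z_i\Big\|
\le\sum_{i>k}q^i\|z_0\|+\gamma\sum_{\ell\ge0}q^\ell\sigma\sqrt N
=\frac{q^{k+1}\|z_0\|+\gamma\sigma\sqrt N}{1-q}. \tag{8}
$$

Here $1-q=\gamma\nu/2$ and $q^{k+1}\le e^{-k\gamma\nu/2}$. Dividing by $N$ and squaring, with $(x+y)^2\le2x^2+2y^2$, gives (3). ∎

### 6.3 High-probability bound for tail-averaged TD (Proof of Theorem 2)

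We establish $L^p$ versions of (6) and (7).

**Step 1.** Let $|x|=1$, and take $u,v$ as in Lemma 1. Put $c=p\gamma/2$ and $y=c(\beta^2v^2-u^2)$. By (5), $|M_tx|^p\le e^y$. The step-size condition says that $c\,\Phi_{\max}^2\le(1-\beta^2)/4$. Hence $|y|\le1$, and so $e^y\le1+y+y^2$. Also $y^2\le c^2\Phi_{\max}^2(u^2+v^2)$. Therefore

$$
\mathbb E|M_tx|^p\le1-c\big(1-\beta^2-2c\,\Phi_{\max}^2\big)\mathbb Eu^2\le1-\frac{p\gamma\nu}4\le\Big(1-\frac{\gamma\nu}4\Big)^p,
$$

where the last step is Bernoulli's inequality. Thus (6) holds in $L^p$ with $q=1-\gamma\nu/4$, and $\|Y_{i,\ell}\|_p\le q^\ell\sigma_{\max}$.

**Step 2.** We replace Pythagoras' theorem by the following inequality, which is [1, Proposition 4.3] for matrices with one column. If $p\ge2$ and $X,Y$ are random vectors in $L^p$ with $\mathbb E[Y\mid X]=0$, then

$$
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

It applies to $Y=Y_{i,\ell}$ and $X=\sum_{j=i+1}^{k+N}Y_{j,\ell}$, because $X$ is a function of the samples after $i-\ell$, and $Y$ has mean zero given those samples. Taking $i=k+N,\dots,k+1$ in turn gives (7) in $L^p$, with $\sigma$ replaced by $\sigma_{\max}\sqrt p$.

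**Step 3.** The calculation (8) now gives

$$
\|\theta_{k+1,N}-\theta^\star\|_p\le\frac{4e^{-k\gamma\nu/4}}{\gamma\nu N}|z_0|+\frac{4\sigma_{\max}\sqrt p}{\nu\sqrt N}.
$$

By Markov's inequality, the error exceeds $e$ times the right-hand side with probability at most $e^{-p}\le\delta$. Since $4e<11$, the theorem follows. ∎

### 6.4 Expectation bound for regularised TD (Proof of Theorem 3)

The error $\hat\theta_t-\theta^\star_{\rm reg}$ satisfies (4) with

$$
M_t=I-\gamma(a_t+\lambda I),\qquad \xi_t=f_t(\theta^\star_{\rm reg})-\lambda\theta^\star_{\rm reg}.
$$

Since $\mathbb Ef_t(\theta^\star_{\rm reg})=\lambda\theta^\star_{\rm reg}$, we have $\mathbb E\xi_t=0$ and $\|\xi_t\|\le\sigma$. The operator norm of $a_t+\lambda I$ is at most $L=\lambda+(1+\beta)\Phi_{\max}^2$, and $\gamma L^2\le\lambda$. Hence

$$
\mathbb E|M_tx|^2\le\big(1-2\gamma(\mu+\lambda)+\gamma^2L^2\big)|x|^2\le\big(1-\gamma(2\mu+\lambda)\big)|x|^2 .
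$$

Section 6.2 now applies unchanged, with $2\mu+\lambda$ in place of $\nu$. ∎

## 7 Conclusions

The $O(1/t)$ bound for tail-averaged TD follows from two facts: a TD step contracts in mean square, and noise terms of equal age are orthogonal. Only the first fact uses the form of the TD update. The bound (8) therefore holds for any linear recursion with independent steps, centred noise of bounded variance and a mean square contraction. The orthogonality does rely on independence, so Markov sampling would need a further argument, such as the subsampling used in [9].
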